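# Can Gradient Descent Overfit a Convolutional Network? Learning at the Edge of Stability Without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds below the edge of stability are conditional. They assume that the trained network has sharpness at most $2/\eta$, where $\eta$ is the step size, and they do not show that it has learned anything. We close both gaps for two-layer bias-free convolutional ReLU networks with average pooling, trained on $n$ inputs from the sphere in high dimension $d$. At any width, and for $\exp(d^{\Omega(1)})$ steps, training does not diverge, the sharpness stays below $(2+o(1))/\eta$, and the root-mean-square test error of every iterate exceeds its training error by at most $\tilde O(1/(\eta\sqrt n))$. This holds for full-batch gradient descent with a vanishing random shift of the labels, and for unmodified minibatch SGD on noisy labels. For gradient descent, the iterate with the *smallest training loss* learns a convolutional teacher at a rate free of the curse of dimensionality. No weight decay, validation set or early stopping is used. The proof rests on the architecture: pooling over many patches leaves only one direction in which training can become unstable.

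## 1 Introduction

A wide convolutional network can interpolate noisy labels. In the experiments of Liang et al. (2026a) it does not. Under gradient descent (GD) with a large constant step, its training loss stalls near the noise level, while a fully connected network goes on to fit the noise. Those authors explain this through stability. They show that a bounded, sparsely connected network whose largest Hessian eigenvalue is at most $2/\eta$ has a small generalization gap on spherical data.

That theorem concerns a set of parameters, and it is an assumption that training stays in the set. Linear stability does not justify the assumption. It restricts the points to which GD can converge, but at the edge of stability GD need not converge (Cohen et al., 2021). A small gap also does not imply a small test error. We therefore ask: *does a large step size let the actual iterates learn the signal and then keep them from fitting the noise?*

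**Contributions.** We answer yes for pooled convolutional networks without biases.

1. We prove that the stability threshold is a barrier for the iterates whenever the pooled features concentrate and the filters fire often enough (Theorem 4.1). The result is non-asymptotic, allows ReLU kinks, and is uniform in the width.
2. On the sphere, we deduce a generalization bound for every iterate over a stretched-exponential horizon (Theorem 4.2). We assume nothing about the sharpness, size or convergence of the trained network. A deterministic variant has an infinite horizon.
3. We prove that the best-fitting iterate has excess risk $\tilde O(n^{-1/(m+2)})$ for every centered convolutional teacher of bounded normalized path norm, where $m$ is the patch size. The rate is $\tilde O(n^{-1/3})$ if the teacher's filters have a bounded density (Theorem 4.4).

**Technical novelty.** Approximating GD by a flow gives errors that accumulate with time, so it does not directly give such long horizons. We construct an invariant region instead. A Lyapunov function shows that the iterates can leave this region only by remaining unstable for many steps without oscillating. A coupling argument shows that this is very unlikely, even though the gradient is discontinuous. All expansions are made filter by filter, which removes the width from the constants.

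**Scope of analysis.** The statistical theorems omit the biases present in the model of Liang et al. (2026a). Section 4.1 explains what remains true with them. We bound the sharpness from above and do not claim that every run reaches the threshold. The dimension must be large, and we have not optimized the exponents.

## 2 Related Work

**Generalization of stable solutions.** Mulayoff et al. (2021) and Nacson et al. (2023) turned a sharpness bound into a weighted variation bound. Qiao et al. (2024) and Liang et al. (2025, 2026a, 2026b) derived statistical guarantees from it. Wu and Su (2023) treated stable minima of bias-free networks. Our step from a norm bound to generalization is of the same kind. The difference is that we prove the norm bound along the trajectory.

**Dynamics at the edge of stability.** The restoring mechanism we use was identified by Lewkowycz et al. (2020) and Damian et al. (2023). The theorem of Damian et al. concerns smooth losses over a limited number of oscillation cycles, and assumes that the oscillation does not become small. The central flow of Cohen et al. (2025) has been derived formally by Berthier (2026), and by averaging for a structured class of losses by Triggiano (2026). Gan (2026) and MacDonald and Vidal (2026) analyze the flip bifurcation near a manifold of minima. Our Lemma A.2 uses a normal form of that type. Ahn et al. (2023) studied a "mean model" of a three-parameter network with shared weights, which is a precursor of our reduction. These works do not bound the test error of a wide network over long times.

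**Learning with noisy labels.** Consistency proofs for unregularized wide networks typically stop training early (Ji et al., 2021; Kuzborskij and Szepesvári, 2021). If training continues, wide networks in the kernel regime interpolate (Du et al., 2019). Montanari and Urbani (2025) predict late overfitting under gradient flow in the feature-learning regime as well. Mori and Weber (2026) analyze convolutional networks under online SGD, where samples are not reused. In our setting a fixed sample is reused at every step.

## 3 Preliminaries and Notations

Let $\phi(t)=\max\{t,0\}$, with the convention $\phi'(0)=0$. We write $|\cdot|$ for the Euclidean norm of a patch or a filter, and $\|\cdot\|$ for that of a full parameter vector.

**Architecture.** Let $\pi_1,\dots,\pi_J:\mathbb R^d\to\mathbb R^m$ be coordinate projections. Each coordinate is used by at least one and at most $m$ of them, so $d/m\le J\le d$. Patches may overlap. The network of width $K$ is

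$$f_\Theta(x)=\sum_{k=1}^K V_k\,\frac1J\sum_{j=1}^J\phi\big(W_k^{\mathsf T}\pi_j(x)\big),\qquad \Theta=(V_k,W_k)_{k\le K}.$$

**Data and loss function.** Given i.i.d. samples $(x_i,y_i)_{i\le n}$ with $n\ge2$, put

$$\widehat{\mathcal R}(f)=\frac1n\sum_i(f(x_i)-y_i)^2,\qquad \mathcal R(f)=\mathbb E(f(x)-y)^2,\qquad \mathcal L(\Theta)=\tfrac12\widehat{\mathcal R}(f_\Theta).$$

Statements about $\nabla^2\mathcal L$ refer to points where it exists.

**Training.** We study the iteration

$$\Theta_{t+1}=\Theta_t-\frac{\eta}{|I_t|}\sum_{i\in I_t}\big(f_{\Theta_t}(x_i)-y_i+\zeta_t\big)\nabla f_{\Theta_t}(x_i).\tag{1}$$

The pairs $(I_t,\zeta_t)$ are i.i.d. and independent of the data and of $\Theta_0$. There are two main cases.

- **GD.** The batch is the whole sample, and $\zeta_t=\pm1/(\eta n\sqrt d)$ with a fair random sign. For constant $\eta$, this is smaller by a factor of order $\sqrt d$ than the effect of one example on the mean label.
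- **SGD.** The batch consists of $B$ indices drawn uniformly with replacement, and $\zeta_t=0$.

**Normalized variables.** Set $h=\eta/\sqrt d$ and $\theta=(v_k,w_k)_k=\sqrt{\eta/d}\;\Theta$. Define

$$\psi_x(w)=\frac1J\sum_j\phi\big(w^{\mathsf T}\sqrt d\,\pi_j(x)\big),\qquad F_\theta(x)=\sum_k v_k\psi_x(w_k)=h f_\Theta(x).$$

Write $\psi_i=\psi_{x_i}$, $F_i=F_\theta(x_i)$ and $r_i=F_i-hy_i$. Then (1) becomes

$$\theta_{t+1}=\theta_t-g_t(\theta_t),\qquad g_t(\theta)=\frac1{|I_t|}\sum_{i\in I_t}(r_i+h\zeta_t)\nabla F_i.\tag{2}$$

The matrix $\eta\nabla^2\mathcal L$ is the Hessian of $\frac1{2n}\sum_i r_i^2$ in $\theta$.

For $m\ge2$ and uniform spherical inputs, the functions $\psi_i$ almost surely have kinks on different hyperplanes and are linearly independent. Thus width $n$ suffices to interpolate any labels.

## 4 Main Results

An idealized example shows the mechanism. On a high-dimensional sphere, pooling makes each $\psi_i(w)$ close to $|w|/\sqrt{2\pi}$, and the normalized labels $hy_i$ are small. If we ignore both errors, (2) is gradient descent on $\mu^2/2$, where $\mu=\sum_kv_k|w_k|/\sqrt{2\pi}$. With $S=\|\theta\|^2/(2\pi)$, we obtain the catapult recursion of Lewkowycz et al. (2020):

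$$\mu'=\Big(1-S+\frac{\mu^2}{2\pi}\Big)\mu,\qquad S'=S-\frac{\mu^2}{2\pi}(4-S).$$

When $S$ is slightly above $2$, the mean output $\mu$ oscillates with growing amplitude, and the oscillation shrinks the weights. All learning and all overfitting come from the terms we ignored. The task is to show that these terms cannot carry $S$ past the threshold, even over a very long run.

### 4.1 From patch pooling to a stability barrier

Fix a reference feature $\psi:\mathbb R^m\to\mathbb R$ that is positively $1$-homogeneous and $C^3$ away from the origin. Fix also $\kappa_0\in(0,1]$. Define

$$\mu(\theta)=\sum_kv_k\psi(w_k),\qquad a=\nabla\mu,\qquad S=\|a\|^2=\sum_k\big(\psi(w_k)^2+v_k^2|\nabla\psi(w_k)|^2\big),$$

$$\mathcal K=\big\{\theta:\ w_k\ne0\text{ and }|v_k|\le|w_k|\text{ for all }k,\quad \kappa_0\|\theta\|^2\le S(\theta)\le3\big\}.$$

For a fixed dataset, consider the following conditions, with $\varepsilon,\gamma,s\in(0,1)$ and $R\ge1$.

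- **(H1) Pooling.** For all $i$ and $w\neq0$, $|\nabla\psi_i(w)-\nabla\psi(w)|\le\varepsilon$. Also $h|y_i|\le\varepsilon$ and $h|\zeta_t|\le\varepsilon$.
- **(H2) Gates.** For every possible batch $I$ and all unit vectors $u,u'$,
$$\frac1{|I|}\sum_{i\in I}|\nabla\psi_i(u)-\nabla\psi_i(u')|\le R\,(|u-u'|+s).$$
- **(H3) Excitation.** Let $\theta\in\mathcal K$ satisfy $S\ge2$ and $|\mu|\le\gamma$, and let $g,g'$ be independent copies of $g_t(\theta)$. With probability at least $1/R$, the component of $g-g'$ along $a$ has length at least $s$ and is at least as long as the orthogonal component.

**Theorem 4.1.** *There are $c,C>0$, depending only on $\psi$ and $\kappa_0$, with the following property. Let $T\ge1$, $\delta\in(0,1)$ and $\Lambda=\log(eT/(\delta s))$. Assume (H1)–(H3) with*

$$\gamma\le c,\qquad \varepsilon\le c\,\gamma^8R^{-4}\Lambda^{-5}.$$

*Start from $\theta_0\in\mathcal K$ with $S(\theta_0)\le2$ and $|\mu(\theta_0)|\le\gamma$. Let $\tau$ be the first time at which $S(\theta_t)<\kappa_0\|\theta_t\|^2$. With probability at least $1-\delta$, for all $t\le T$ with $t<\tau$,*

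$$S(\theta_t)\le2+C\gamma,\qquad|\mu(\theta_t)|\le C\gamma,\qquad\big\|\eta\nabla^2\mathcal L(\Theta_t)-a(\theta_t)a(\theta_t)^{\mathsf T}\big\|_{\rm op}\le C\gamma .$$

*If $\psi(w)\ge\sqrt{\kappa_0}\,|w|$ for all $w$, the restriction $t<\tau$ is unnecessary.*

The proof is in Appendix A. By the AM–GM inequality, $S\ge2\sum_k|v_k|\psi(w_k)|\nabla\psi(w_k)|$. When $\psi$ is the mean pooled feature, this sum is the population form of the weighted path norm of Liang et al. (2026a). The theorem thus establishes their constraint for the iterates.

The proof uses nothing about the patches beyond (H1)–(H3). Hidden biases can therefore be included by appending a constant coordinate to each patch. In that case $\tau$ may be finite. For Gaussian patches and small $\kappa_0$, this requires most of the squared norm to move onto rarely firing filters, which is the failure mode described by Liang et al. (2025, 2026a).

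### 4.2 Every iterate generalizes

From now on $x$ is uniform on $\mathbb S^{d-1}$ and $y$ is sub-Gaussian. Constants may depend on $m$ and on the sub-Gaussian norm of $y$. They never depend on $d,n,K$ or $T$. We put $L=\log(ndT/\delta)$ and assume

$$d\ge C,\qquad L\le d^{1/150},\qquad 0<\eta\le2.\tag{3}$$

**Theorem 4.2.** *Assume (3). Take any width and any initialization with*

$$W_k\neq0,\qquad |V_k|\le|W_k|,\qquad \sum_kV_k|W_k|=0,\qquad\|\Theta_0\|^2\le4\pi d/\eta .$$

*Run GD. With probability at least $1-\delta$, for all $t\le T$,*

$$\|\Theta_t\|^2\le(1+Cd^{-1/20})\frac{4\pi d}{\eta},\qquad\lambda_{\max}\big(\nabla^2\mathcal L(\Theta_t)\big)\le\frac{2+Cd^{-1/20}}{\eta},$$

$$\sqrt{\mathcal R(f_{\Theta_t})}\le\sqrt{\widehat{\mathcal R}(f_{\Theta_t})}+\frac{CL^3}{\eta\sqrt n}.\tag{4}$$

*The same holds for SGD with any batch size $B\le d$, provided that $\sigma^2=\mathbb E\operatorname{Var}(y\mid x)>0$ and $n\ge CL^6$. In that case the constants may also depend on $\eta$ and $\sigma$.*

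The proof is in Appendix B. Every predictor has $\mathcal R\ge\sigma^2$. Hence (4) keeps the root-mean-square training error above $\sigma-\tilde O(1/(\eta\sqrt n))$ throughout the run, even when interpolating networks exist.

**Remark 4.3 (Infinite horizon).** Put $L=\log(nd/\delta)$. In GD, replace the random shift by $\zeta_t=\pm C'L^2/(\eta\sqrt d)$, where $C'$ is a suitable constant and the sign is that of the current mean residual. Training is then deterministic, and the conclusions of Theorem 4.2 hold for all $t\ge0$. This is also proved in Appendix B.

### 4.3 The best-fitting iterate learns the teacher

Let $m\ge2$ and $y=f^\star(x)+\xi$, where $\xi$ is centered, sub-Gaussian and independent of $x$. The teacher is

$$f^\star(x)=\frac dJ\sum_j\int_{\mathbb S^{m-1}}\phi\big(u^{\mathsf T}\pi_j(x)\big)\,\alpha(\mathrm du).$$

Here $\alpha$ is a signed measure with total mass zero and total variation at most one. Atomic measures give teachers of finite width. The factor $d$ is the scale at which such a teacher can have variance of order one.

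**Theorem 4.4.** *Assume (3), $K\ge n$ and $T\ge nd$. Initialize $V_k=0$ and $W_k=\sqrt{2\pi d/(\eta K)}\,U_k$, with independent uniform $U_k\in\mathbb S^{m-1}$. Run GD, and let $\hat f$ have the smallest training loss among $f_{\Theta_0},\dots,f_{\Theta_T}$. With probability at least $1-\delta$:*

1. *If $\eta=n^{-m/(2m+4)}$, then $\mathbb E_x(\hat f-f^\star)^2\le CL^6n^{-1/(m+2)}$.*
2. *If $\eta=n^{-1/6}$ and $\alpha$ has a density bounded by one with respect to the uniform probability measure, then $\mathbb E_x(\hat f-f^\star)^2\le CL^6n^{-1/3}$.*

The proof is in Appendix C. The selection rule chooses the iterate that fits the noisy labels best, and it would return an interpolant if training ever visited one. The length of the run enters the bound only through $\log T$.

A dense network has no such guarantee. The teacher class contains linear functions $f^\star(x)=b^{\mathsf T}x$ with variance of order one. A fully connected network trained by (1) from a rotation-invariant initialization is rotation equivariant, so its expected risk is unchanged if $b$ is rotated at random. The data then do not reveal the sign of the component of $b$ orthogonal to the training inputs. The expected excess risk is therefore at least $(1-n/d)\,\mathbb E(f^\star)^2$. This is the familiar symmetry argument (Ng, 2004; Li et al., 2021).

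## 5 Discussion

In this model a large step size provably does the job of an explicit regularizer. Convolution with pooling has two effects. It makes a norm bound of order $d/\eta$ statistically useful at sample sizes far below $d$. It also confines instability to the mean output, whose oscillation enforces that bound.

Several questions remain. We do not know whether the random shift can be removed from full-batch GD for typical initializations. Theorem 4.2 covers the last iterate, but we have not shown that its training loss stays as low as the best one. With biases, it is open whether standard initializations eventually produce enough rarely firing filters to overfit. Finally, (H1) describes inputs that are samples of nearly the same texture. Natural images have varying patch statistics and may have several unstable directions.

## A Proof of Theorem 4.1

Constants in this appendix depend only on $\psi$ and $\kappa_0$. On $\mathcal K$ we have $\|\theta\|^2\asymp S$ and $|\mu|\le CS$. If $\psi(w)\ge\sqrt{\kappa_0}|w|$, then Euler's identity gives $|\nabla\psi|\ge\sqrt{\kappa_0}$. Hence $S\ge\kappa_0\|\theta\|^2$ always, which proves the last sentence of the theorem.

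Write $\theta_k=(v_k,w_k)$. The *relative size* of a vector $\Delta$ at $\theta$ is $\max_k|\Delta_k|/|\theta_k|$, and $O_\theta(b)$ denotes a vector of relative size $O(b)$. Within relative distance $1/4$ of a point of $\mathcal K$, the $j$th derivative of $(v_k,w_k)\mapsto v_k\psi(w_k)$ is $O(|\theta_k|^{2-j})$ for $j\le3$. We apply Taylor's formula filter by filter. Vector remainders are then bounded in relative size, and scalar remainders gain a factor $\sum_k|\theta_k|^2=O(S)$.

The increment of $F_i$ along a segment is the integral of $\nabla F_i$ along it. Indeed, each preactivation vanishes either at most once on the segment or identically, and in the second case it contributes nothing.

### A.1 Reduction to the mean output

By (H1) and Euler's identity, on $\mathcal K$ and within relative distance $1/4$ of it,

$$r_i=\mu+O(\varepsilon),\qquad\nabla F_i=a+O_\theta(\varepsilon).\tag{5}$$

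**Lemma A.1.** *Let $\theta\in\mathcal K$, with $|\mu|$ and $\varepsilon$ small. Then $g_t(\theta)=\mu a+O_\theta(\varepsilon)$. The step preserves the conditions $w_k\ne0$ and $|v_k|\le|w_k|$.*

*Proof.* The first claim follows from (5). Put $G=|I_t|^{-1}\sum_{i\in I_t}(r_i+h\zeta_t)\nabla\psi_i(w_k)$, so that $|G|<1$. The new filter is $v_k^+=v_k-G^{\mathsf T}w_k$ and $w_k^+=w_k-v_kG\neq0$. Moreover,

$$|w_k^+|^2-(v_k^+)^2=|w_k|^2-v_k^2+v_k^2|G|^2-(G^{\mathsf T}w_k)^2\ge(1-|G|^2)(|w_k|^2-v_k^2).\qquad\blacksquare$$

### A.2 A Lyapunov function

Let $H=\nabla^2\mu$, $\beta=a^{\mathsf T}Ha$ and $\tilde\kappa=\|Ha\|^2-\beta^2/2$. Note that $\nabla S=2Ha$ and $\beta=O(S)$. With $\chi=1/\max\{S,1\}$, define

$$p=\theta-\chi\mu a,\qquad q=S(p)-2,\qquad\nu=\mu+\tfrac14\beta\mu^2,\qquad\kappa=\max\{\kappa_0,\tilde\kappa(p)\},$$

$$\Phi(\theta)=(q+\gamma)_+^2+\kappa\nu^2 .$$

Near the threshold, $p$ is the center of the oscillation, $q$ is the excess sharpness there, and $\nu$ is a corrected amplitude.

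**Lemma A.2.** *There are constants $0<c_1\le C_1$ with the following property. Fix $A\ge2$, and let $\varepsilon\le\gamma$ be small in terms of $A$. If $\theta\in\mathcal K$, $|\mu|\le A\gamma$ and $q\le A\gamma$, then*

$$\Phi(\theta-g_t(\theta))\le\Phi(\theta)-c_1\gamma|\mu|^3+C_1\varepsilon .$$

*Proof.* Near $\theta$, the function $\Phi$ is $O(1)$-Lipschitz with respect to relative size. By Lemma A.1, it suffices to prove the inequality without the last term at $\theta'=\theta-\mu a$. Primes denote values at $\theta'$. Put $\ell=|q|+|\mu|$.

*The amplitude.* We have $S(p)=S-2\chi\mu\beta+O(S\mu^2)$ and $|2\chi-1|\le|S-2|=O(\ell)$. Therefore $S=2+q+\mu\beta+O(S|\mu|\ell)$, and

$$\mu'=(1-S)\mu+\tfrac12\beta\mu^2+O(S|\mu|^3)=-(1+q)\mu-\tfrac12\beta\mu^2+O(S\mu^2\ell).$$

Since $\beta'=\beta+O(S|\mu|)$, it follows that

$$\nu'=-(1+q)\nu+O(S\mu^2\ell).\tag{6}$$

*The center.* In all cases $p'-p=O_\theta(|\mu|)$. Suppose now that $|q|\le1/2$, so that $S,S'\ge1$. Then

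$$\frac{a'}{S'}=\frac aS-\mu\Big(\frac{Ha}S-\frac{2\beta a}{S^2}\Big)+O_\theta(\mu^2).$$

Insert this into $p'-p=(1-S)\mu a/S-\mu'a'/S'$. The terms linear in $\mu$ cancel, leaving

$$p'-p=\mu^2\Big[(1-S)\Big(\frac{Ha}S-\frac{2\beta a}{S^2}\Big)-\frac{\beta a}{2S}\Big]+O_\theta(|\mu|^3)=-\frac{\mu^2}2\Big(Ha-\frac\beta2a\Big)+O_\theta(\mu^2\ell).$$

Taking the inner product with $\nabla S(p)=2Ha+O_\theta(|\mu|)$ gives

$$q'=q-\tilde\kappa(p)\mu^2+O(\mu^2\ell)\qquad\text{if }|q|\le1/2.\tag{7}$$

Whether or not $|q|\le1/2$, these estimates give $p'-p=O_\theta(|\mu|\ell)$. Hence $\kappa'-\kappa=O(S|\mu|\ell)$. Combining this with (6) and $2+q=S(1+O(|\mu|))$, we obtain

$$\kappa'\nu'^2-\kappa\nu^2=\kappa qS\mu^2+O(S|\mu|^3\ell).\tag{8}$$

*The restoring force.* Homogeneity gives $H\theta=a$ and $\theta^{\mathsf T}a=2\mu$. By Cauchy–Schwarz,

$$\|Ha\|^2-\frac{\beta^2}S=\Big\|Ha-\frac\beta Sa\Big\|^2\ge\frac{(S-2\mu\beta/S)^2}{\|\theta\|^2}.$$

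For small $\ell$ this yields $\tilde\kappa(p)\ge2\kappa_0-O(\ell)$, and so $\kappa=\tilde\kappa(p)$.

*Case $q\ge-2\gamma$.* Here $\ell\le2A\gamma$. Use (7), (8) and the inequality $(b+b')_+^2\le b_+^2+2b_+b'+b'^2$. They give

$$\Phi'-\Phi\le2\kappa\mu^2\big(q-(q+\gamma)_+\big)+O(A^2\gamma^2\mu^2)\le-\kappa_0\gamma\mu^2 .$$

*Case $q<-2\gamma$.* We have $q'-q=O(\mu^2)$ if $q\ge-1/2$, and $q'-q=O(|\mu|)$ otherwise. Thus $q'<-\gamma$, and the first term of $\Phi$ vanishes at both points. Since $\ell\le A|q|$, equation (8) gives

$$\Phi'-\Phi\le-\tfrac12\kappa_0|q|S\mu^2\le-\kappa_0\gamma S\mu^2.$$

As $S\ge c|\mu|$, the claim follows in both cases. $\blacksquare$

### A.3 Unstable iterates start to oscillate

Set

$$N_0=1+\lceil2\Lambda/\gamma\rceil,\qquad N=1+N_0\lceil2R\Lambda\rceil,\qquad X=\Big(\frac{C_1N\varepsilon}{c_1\gamma}\Big)^{1/3}.$$

The assumption on $\varepsilon$ implies

$$\varepsilon\le X\le\frac{c'\gamma^2}{R\Lambda},\qquad C_1N\varepsilon\le\gamma^2,\tag{9}$$

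where $c'$ can be made arbitrarily small by decreasing $c$. Let

$$\mathcal Q=\{\theta\in\mathcal K:\ |\mu|\le X,\ S\ge2+2\gamma\}.$$

**Lemma A.3.** *From any point of $\mathcal Q$, the next $N_0$ iterates all lie in $\mathcal Q$ with probability at most $1-1/(2R)$.*

*Proof.* We adapt the two-trajectory argument of Jin et al. (2017). Run two copies $\theta_t,\tilde\theta_t$ from the given point, with independent first draws and common later draws. Let $a$ be the gradient of $\mu$ at the starting point, and put $\Delta_t=\theta_t-\tilde\theta_t$. We claim that, on the event in (H3), the copies cannot both stay in $\mathcal Q$ through time $N_0$.

Suppose they do. By Lemma A.1, both stay within relative distance $O(N_0X)$ of the starting point. Thus $\|\nabla F_i-a\|=O(N_0X)$ on the segments joining them. For $t\ge1$, with tildes denoting values at $\tilde\theta_t$,

$$g_t(\theta_t)-g_t(\tilde\theta_t)=\frac1{|I_t|}\sum_{i\in I_t}(F_i-\tilde F_i)\nabla F_i+\frac1{|I_t|}\sum_{i\in I_t}(\tilde r_i+h\zeta_t)(\nabla F_i-\nabla\tilde F_i).$$

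The first sum is $aa^{\mathsf T}\Delta_t+O(N_0X\|\Delta_t\|)$. In the second, the scalar factors are $O(X)$. By (H2), its $k$th block has norm at most

$$CX\Big(|\Delta_{t,k}|+|v_k|R\Big(\frac{2|w_k-\tilde w_k|}{|w_k|}+s\Big)\Big)\le CRX\big(|\Delta_{t,k}|+s|v_k|\big).$$

Summing the squares over $k$ and using (9), we get

$$\big\|\Delta_{t+1}-(I-aa^{\mathsf T})\Delta_t\big\|\le C(N_0+R)X\,(\|\Delta_t\|+s)\le\tfrac\gamma3(\|\Delta_t\|+s).$$

Let $\lambda_t$ and $\lambda_t^\perp$ be the lengths of the components of $\Delta_t$ along $a$ and orthogonal to $a$. By (H3), $\lambda_1\ge\max\{s,\lambda_1^\perp\}$. Whenever this inequality holds at time $t$, the error above is at most $\gamma\lambda_t$. Since $\|a\|^2\ge2+2\gamma$,

$$\lambda_{t+1}\ge(1+\gamma)\lambda_t\ge\lambda_t^\perp+\gamma\lambda_t\ge\lambda_{t+1}^\perp .$$

By induction, $\lambda_{N_0}\ge s(1+\gamma)^{N_0-1}\ge1$. This contradicts $\|\Delta_{N_0}\|=O(N_0X)<1$ and proves the claim.

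Given the later draws, the two copies stay in $\mathcal Q$ independently, with the same probability $P$. Hence $(\mathbb EP)^2\le\mathbb EP^2\le1-1/R$, and the lemma follows. $\blacksquare$

### A.4 Completion of the proof

By Lemma A.3 and the Markov property, a given block of $N$ consecutive iterates lies in $\mathcal Q$ with probability at most $e^{-\Lambda}\le\delta/T$. With probability at least $1-\delta$, no such block starts before time $T$. We work on this event.

Choose a constant $A_0\ge16$ with $\Phi(\theta_0)\le A_0\gamma^2$, and put $A=2\sqrt{2A_0/\kappa_0}$. Let $t_1$ be the first time at which $\Phi>2A_0\gamma^2$. For $t<\min\{t_1,\tau\}$ we have

$$\theta_t\in\mathcal K,\qquad|\mu_t|\le A\gamma,\qquad q_t\le A\gamma .\tag{10}$$

To see this, assume (10) at time $t-1$. Lemma A.1 gives the filter conditions at time $t$, together with $S_t\le3$ and $\mu_t=O(A\gamma)$. Thus $|\mu_t|\le2|\nu_t|$, and the bound on $\Phi$ gives (10).

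Suppose $t_1\le\min\{T,\tau\}$. By Lemma A.2, $\Phi$ rises by at most $C_1\varepsilon$ per step. By (9), $t_1>N$ and $\Phi>A_0\gamma^2$ on the block $t_1-N\le t<t_1$. Summing Lemma A.2 over this block gives

$$0<\Phi(\theta_{t_1})-\Phi(\theta_{t_1-N})\le-c_1\gamma\sum_t|\mu_t|^3+C_1N\varepsilon .$$

So $|\mu_t|\le X$ throughout the block. Then $(q_t+\gamma)_+^2\ge16\gamma^2-CX^2$, which forces $S_t\ge2+2\gamma$. The whole block lies in $\mathcal Q$, a contradiction.

Thus (10) holds for all $t\le T$ with $t<\tau$, which proves the bounds on $S$ and $\mu$. Finally, $\|\nabla^2F_i\|_{\rm op}\le\sup_w|\nabla\psi_i(w)|\le C$, so (5) gives

$$\eta\nabla^2\mathcal L=\frac1n\sum_i\big(\nabla F_i\nabla F_i^{\mathsf T}+r_i\nabla^2F_i\big)=aa^{\mathsf T}+O(\gamma).\qquad\blacksquare$$

## B Proof of Theorem 4.2

Take $\psi(w)=|w|/\sqrt{2\pi}$ and $\kappa_0=1/(2\pi)$. Then $S=\|\theta\|^2/(2\pi)=\eta\|\Theta\|^2/(2\pi d)$. Put $\varepsilon=CL/\sqrt d$, with $C$ large, and $\gamma=d^{-1/20}$. Call a pair $(x,y)$ *regular* if

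$$\sup_{w\ne0}|\nabla\psi_x(w)-\nabla\psi(w)|\le\varepsilon\qquad\text{and}\qquad|y|\le C\sqrt L.$$

Below, "with high probability" means with probability at least $1-\delta/20$.

### B.1 Concentration of the pooled features

We use two standard VC inequalities (Boucheron et al., 2005, Sections 3 and 5). Consider $M$ i.i.d. points and a class of sets of bounded VC dimension. With probability at least $1-e^{-b}$, where $b\ge\log(2M)$, the number $\#A$ of points in every set $A$ of the class satisfies

$$|\#A-M\mathbb P(A)|\le C\sqrt{Mb},\qquad\#A\le2M\mathbb P(A)+Cb.\tag{11}$$

**Lemma B.1.** *A random pair is regular with probability at least $1-e^{-4L}$. With high probability, for all unit vectors $u,u'$,*

$$\frac1n\sum_i|\nabla\psi_i(u)-\nabla\psi_i(u')|\le CL^{3/2}\Big(|u-u'|+\frac1{nd}\Big),$$

$$\max_i|\nabla\psi_i(u)-\nabla\psi_i(u')|\le CL^{3/2}\Big(|u-u'|+\frac1d\Big).$$

*Proof.* Write $x=Z/\|Z\|$ with $Z$ standard Gaussian. Then

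$$\nabla\psi_x(w)=\frac{\sqrt d}{\|Z\|}\cdot\frac1J\sum_j\pi_j(Z)\,\mathbf 1\{w^{\mathsf T}\pi_j(Z)>0\},$$

and each summand has mean $\nabla\psi(w)$. Outside an event of probability $e^{-5L}$, all coordinates of $Z$ are $O(\sqrt L)$ and $\sqrt d/\|Z\|=1+O(\sqrt{L/d})$.

Each receptive field meets at most $m(m-1)$ others. The fields therefore split into at most $m^2$ groups of pairwise disjoint fields. Within a group, the Gaussian patches are i.i.d.

Apply the first bound in (11), group by group, to the sets $\{z:w^{\mathsf T}z>0,\ \pm z_l>b\}$, indexed by $w$, the coordinate $l$ and the level $b$. Their frequencies among the $J$ patches are within $C\sqrt{L/d}$ of their probabilities. Integrate over $0\le b\le C\sqrt L$. The Gaussian tail beyond this range is negligible, so we obtain the gradient condition for regularity. The label condition follows from sub-Gaussianity.

The set on which the gates of $u$ and $u'$ differ has Gaussian measure at most $|u-u'|$. Apply the second bound in (11) to these sets, first pooling each group over all images, and then for each image separately. Multiplying by the patch norm bound $C\sqrt L$ gives the two displays. $\blacksquare$

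### B.2 A uniform risk bound

Let $f_\theta^c=(F_\theta-\mu(\theta))/h$.

**Lemma B.2.** *With high probability, (4) holds for every function $f=b+f_\theta^c$ with $S(\theta)\le3$ and $|b|\le C\sqrt d/\eta$.*

*Proof.* With high probability all training pairs are regular. Conditionally on this event, they are i.i.d. from the law conditioned on regularity. Let $\mathcal R_0$ be the risk under that law.

On regular pairs, $|f_\theta^c|$ and $|y|$ are at most $M:=CL/\eta$. The function $hf^c_\theta$ is a combination of the functions $x\mapsto\psi_x(u)-\psi(u)$, $|u|=1$, with coefficients of total absolute value $O(1)$. These functions are bounded by $\varepsilon$ and are $\varepsilon$-Lipschitz in $u$. A $1/n$-net of $\mathbb S^{m-1}$ and Massart's lemma show that $\{f_\theta^c\}$ has Rademacher complexity at most $CM\sqrt{L/n}$ on any $n$ regular inputs.

We use Theorem 1 of Srebro et al. (2010). Suppose a class has worst-case Rademacher complexity $\mathfrak R_n$ and squared loss bounded by $M_0^2$. Then, with probability at least $1-\delta'$, uniformly over the class,

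$$\mathcal R_0\le\widehat{\mathcal R}+C\big(\Gamma\widehat{\mathcal R}^{1/2}+\Gamma^2\big),\qquad\Gamma=\mathfrak R_n\log^{3/2}n+M_0\sqrt{\log(1/\delta')/n}.$$

For $|b|\le4M$, this gives $\mathcal R_0^{1/2}\le\widehat{\mathcal R}^{1/2}+CML^2/\sqrt n$.

If $|b|>4M$, then $\widehat{\mathcal R}^{1/2}\ge|b|/2$. Expand the loss as $b^2+2b(f_\theta^c-y)+(f_\theta^c-y)^2$. Symmetrization, contraction and McDiarmid's inequality give $\mathcal R_0-\widehat{\mathcal R}\le C|b|M\sqrt{L/n}$, uniformly in $b$ and $\theta$. The same conclusion follows.

On the whole sphere, $|\psi_x(u)|\le\sqrt{md/J}\le m$, so $|f|\le C\sqrt d/\eta$. Irregular pairs have probability at most $(nd)^{-4}$. They therefore add at most $C/(\eta n)$ to the square root of the risk. $\blacksquare$

### B.3 Verification of the hypotheses

Regularity of the sample and $\eta\le2$ give (H1). Take $R=CL^2$.

*GD.* Let $s=1/(nd)$, so that $h\zeta_t=\pm s$. Lemma B.1 gives (H2). With probability $1/2$, two independent signs differ. In that case (5) gives $g-g'=\pm2s(a+O(\varepsilon))$, which proves (H3).

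*SGD.* Let $s=c/d$, with $c$ small. The second display of Lemma B.1 gives (H2) for every batch.

Fix $\theta$ as in (H3). Apply Lemma B.2 with the offset $b$ that minimizes the training loss. Since $\mathcal R\ge\sigma^2$ and $n\ge CL^6$, the residuals $r_i$ have empirical variance at least $h^2\sigma^2/4$.

Write $g-g'=Ya+\mathcal E$. Here $Y$ is the difference of two batch means of $r_i$, and $\mathcal E$ is the difference of the corresponding means of $r_i(\nabla F_i-a)$. By (5), the residuals differ from one another by $O(\varepsilon)$, and $\varepsilon=O(Lh)$. Therefore

$$\mathbb EY^2\ge\frac{h^2\sigma^2}{2B},\qquad\mathbb EY^4\le CL^2(\mathbb EY^2)^2,\qquad\mathbb E\|\mathcal E\|^2\le\frac{C\gamma^2\varepsilon^2}B .$$

By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/2$ with probability at least $c/L^2$. By Markov's inequality, $\|\mathcal E\|^2>\mathbb EY^2/8$ with probability at most $C\gamma^2L^2$. Under (3), the second probability is at most half the first. So with probability at least $1/R$, we have $\|\mathcal E\|\le|Y|/2$ and $|Y|\ge h\sigma/(2\sqrt B)\ge2s$. Since $\|a\|\ge\sqrt2$, this gives (H3).

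*Conclusion.* In both cases $\Lambda\le CL$. For large $d$,

$$\varepsilon R^4\Lambda^5\le CL^{14}d^{-1/2}\le c\,d^{-2/5}=c\gamma^8 .$$

Theorem 4.1 gives the norm and sharpness bounds. Lemma B.2 with $b=\mu(\theta_t)/h$ gives (4). $\blacksquare$

*Proof of Remark 4.3.* Bars denote averages over the sample. A full-batch gradient decomposes as

$$g_t=(\bar r+h\zeta_t)\nabla\bar F+g^\circ,\qquad g^\circ=\frac1n\sum_i(r_i-\bar r)(\nabla F_i-\nabla\bar F).\tag{12}$$

By (5), $\|g^\circ\|\le C\varepsilon^2$. The rule in the remark is $h\zeta_t=s\operatorname{sign}(\bar r_t)$, where $s$ is a large constant multiple of $\varepsilon^2$ and $\operatorname{sign}(0)=1$. On $\mathcal Q$,

$$\bar r_{t+1}=\bar r_t-(S_t+O(X))(\bar r_t+h\zeta_t)+O(\varepsilon^2),$$

so $|\bar r_{t+1}|\ge(1+\gamma)|\bar r_t|+s$. But $|\bar r|=O(X)$ on $\mathcal Q$. Taking $\Lambda=\log(e/s)$, no $N_0+1$ consecutive iterates can lie in $\mathcal Q$. Section A.4 used randomness only to exclude such blocks, so its conclusion now holds for all $t$. $\blacksquare$

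## C Proof of Theorem 4.4

We show that an early iterate reaches the noise level. The argument tracks the distance to a comparator, as in Ji et al. (2021), and treats the mean output separately. Theorem 4.2 then controls every iterate that fits at least as well.

The teacher is $O(\sqrt d)$-Lipschitz on the sphere, and it has mean zero by rotation invariance. By concentration on the sphere, $y$ is centered and sub-Gaussian, so Theorem 4.2 applies. We work on the events in its proof.

Let $\varrho=n^{-1/(2m+4)}$ in case 1 and $\varrho=n^{-1/6}$ in case 2. In both cases $1/(\eta\sqrt n)=\varrho^2$. Since $\widehat{\mathcal R}(\hat f)\le\widehat{\mathcal R}(0)\le CL$, inequality (4) already proves the theorem if $L^3\varrho^2\ge c$. We may thus assume that $L^3\varrho^2$ is small. Put $\omega=\eta\varepsilon\varrho$.

**The comparator.** In case 1, let $\tilde\alpha$ be the density obtained by averaging $\alpha$ over spherical caps of radius $\varrho$. In case 2, let it be the density of $\alpha$. In both cases

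$$\int\tilde\alpha=0,\qquad\int|\tilde\alpha|\le1,\qquad\sup|\tilde\alpha|\le C\varrho/\eta .$$

We have $hf^\star(x_i)=\eta\int(\psi_i-\psi)\,\mathrm d\alpha$, because $\psi$ is constant on the unit sphere. The integrand is $\varepsilon$-Lipschitz, so replacing $\alpha$ by $\tilde\alpha$ changes this quantity by at most $\omega$.

Let $\theta^*$ have the initial filters $w_k^*=\sqrt{2\pi/K}\,U_k$ and the output weights

$$v_k^*=\frac{\eta}{\sqrt{2\pi K}}\Big(\tilde\alpha(U_k)-\frac1K\sum_l\tilde\alpha(U_l)\Big).$$

Note that $\sup|\tilde\alpha|\sqrt{L/K}\le C\varrho^3\sqrt L\le\varrho$. Apply Hoeffding's inequality to the averages over $k$ of $\tilde\alpha$, $|\tilde\alpha|$ and $\tilde\alpha\cdot(\psi_i-\psi)$. With high probability, the errors $b_i=hf^\star(x_i)-F_{\theta^*}(x_i)$ and the distance to the comparator satisfy

$$\max_i|b_i|\le C\omega,\qquad\|\theta_0-\theta^*\|^2=\|v^*\|^2\le D^2:=C\eta\varrho .$$

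Thus $D$ is small and $\varepsilon D^2\asymp\omega$. Also $s=1/(nd)\le\varepsilon\omega$.

**The noise.** By Sauer's lemma, the tuple $(\nabla\psi_i(w))_{i\le n}$ takes at most $(nJ+1)^m$ values as $w$ varies. Condition on the inputs and take a union bound. With high probability,

$$h\sup_{w\neq0}\Big|\frac1n\sum_i\xi_i\big(\nabla\psi_i(w)-\nabla\bar\psi(w)\big)\Big|\le Ch\varepsilon\sqrt{L/n}\le C\omega^2 .\tag{13}$$

With high probability we also have $h|\bar y|+h|\bar\xi|\le C\omega$ and $\frac1n\sum_i\xi_i^2\le\sigma^2+CL\varrho^2$.

**The descent.** For vectors indexed by the sample, a superscript $\circ$ denotes centering, and $\|\cdot\|_n$ is the root mean square. Put

$$\Delta_t=\theta_t-\theta^*,\qquad e_i=F_{\theta_t}(x_i)-F_{\theta^*}(x_i),\qquad E_t=\|e^\circ\|_n,\qquad M_t=|\bar r_t|+s .$$

Then $r=e-b-h\xi$ and $M_0\le C\omega$. Let $t_*$ be the first time at which $E_t\le C_2\omega$, where $C_2$ is a large constant. Suppose $t_*>0$. We prove by induction that, for $t\le\min\{t_*,T\}$,

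$$M_t\le E_t,\qquad\|\Delta_t\|^2\le2D^2-\sum_{j<t}E_j^2 .\tag{14}$$

This holds at $t=0$. Assume it up to some $t<\min\{t_*,T\}$. A direct expansion gives $\nabla F_i^{\mathsf T}\Delta_t=e_i+Q_i$, where

$$Q_i=\sum_kv_k\nabla\psi_i(w_k)^{\mathsf T}(w_k-w_k^*)-\sum_kv_k^*\big(\psi_i(w_k)-\psi_i(w_k^*)\big).$$

The norms of $v$, $v^*$ and $w-w^*$ are all $O(D)$. Hence $|\bar Q|\le CD^2$. Since $\psi_i-\bar\psi$ is $2\varepsilon$-Lipschitz, $|Q_i^\circ|\le C\varepsilon D^2\le C\omega$. From (12) and (13),

$$\|g^\circ\|\le C\varepsilon E_t,\qquad\Delta_t^{\mathsf T}g^\circ\ge E_t^2-C\omega E_t-C\omega^2\ge\tfrac34E_t^2,\qquad|\Delta_t^{\mathsf T}\nabla\bar F|\le M_t+CD^2 .$$

The initialization has $S=1$, so $S_t=1+O(D)$. Along the step, $\nabla\bar F=a(\theta_t)+O(\gamma)$. Integrating along the step gives

$$M_{t+1}\le\tfrac12M_t+C\varepsilon E_t,\qquad|E_{t+1}-E_t|\le C\varepsilon\|g_t\|\le C\varepsilon E_t .\tag{15}$$

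Thus $M_{t+1}\le E_{t+1}$. Expanding $\|\Delta_t-g_t\|^2$ gives

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\tfrac32E_t^2+C\big(M_t^2+M_tD^2+\varepsilon^2E_t^2\big).$$

By (15), with sums over $j\le t$,

$$\sum M_j\le C\omega+C\varepsilon\sum E_j,\qquad\sum M_j^2\le C\omega^2+C\varepsilon^2\sum E_j^2 .$$

Moreover $\varepsilon D^2\le CE_j/C_2$. For large $C_2$ and small $\varepsilon$, the accumulated error terms are therefore at most $D^2+\frac12\sum E_j^2$. This proves (14) at time $t+1$.

By (14), $\min\{t_*,T\}\le2D^2/(C_2\omega)^2\le Cd\sqrt n\,\varrho<nd$. Hence $t_*<T$. At time $t_*$, both $|\bar r|$ and $\|e^\circ\|_n$ are $O(\omega)$. This is also true if $t_*=0$.

**The risk.** At time $t_*$,

$$h^2\widehat{\mathcal R}=\bar r^2+\|(e-b)^\circ-h\xi^\circ\|_n^2\le h^2\|\xi\|_n^2+C\omega^2+2h\Big|\frac1n\sum_i\xi_i(e-b)_i^\circ\Big| .$$

The entry $(e-b)_i=F_i-hf^\star(x_i)$ is the integral of $\psi_i(u)=u^{\mathsf T}\nabla\psi_i(u)$ against a signed measure on $\mathbb S^{m-1}$. This measure does not depend on $i$ and has total variation $O(1)$. By (13), the last term is $O(\omega^2)$. Since $\omega/h=CL\varrho$,

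$$\widehat{\mathcal R}(\hat f)\le\widehat{\mathcal R}(f_{\Theta_{t_*}})\le\sigma^2+CL^2\varrho^2 .$$

Inequality (4) applies to $\hat f$ at whatever time it occurs. Therefore

$$\mathbb E_x(\hat f-f^\star)^2=\mathcal R(\hat f)-\sigma^2\le\Big(\sqrt{\sigma^2+CL^2\varrho^2}+CL^3\varrho^2\Big)^2-\sigma^2\le CL^3\varrho^2 .$$

Substituting the two values of $\varrho$ proves the theorem. $\blacksquare$
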